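# Stability-Based Rank Selection for Reduced-Rank Regression with Large Subsamples, No Oracle Grid and Weak Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a reduced-rank regression requires a choice of rank. The StARS-RRR method of Wen, Wang and Jiang makes this choice by raising the tuning parameter until the ranks fitted on random subsamples agree. Its consistency theorem requires a grid that starts at the unknown noise edge, subsamples that form a vanishing fraction of the data, a dimension bound, and a signal above twice the noise level. We prove that, once saturated fits are skipped, none of these conditions is needed. The grid may start anywhere and may be infinite. The subsample may be any fixed fraction of the data smaller than one, provided that leverages are small. When the true rank is of smaller order than the dimensions, the subsample signal need only exceed the Baik–Ben Arous–Péché threshold. For bounded rank, we also prove consistency of the refit on the full data. The proofs rest on an anti-concentration bound for singular value counts and a lower-tail inequality for averages over overlapping subsamples.

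## 1 Introduction

The reduced-rank regression model (Anderson, 1951) relates $q$ responses to $p$ predictors through a coefficient matrix $C$ of low rank $r^*$. Estimating $r^*$ is a basic step in its use.

Several estimators count the singular values of the fitted responses that exceed a threshold (Bunea et al., 2011; Chen et al., 2013). The right threshold depends on the noise level $\sigma$. Bing and Wegkamp (2019) gave a self-tuning procedure that is consistent when the weakest signal exceeds a constant multiple of $\sigma(\sqrt{r_{\rm x}}+\sqrt q)$, where $r_{\rm x}$ is the rank of the design. A signal already separates from the noise at the lower level $\sigma(r_{\rm x}q)^{1/4}$, the Baik–Ben Arous–Péché (BBP) threshold (Benaych-Georges and Nadakuditi, 2012). Kargin (2015) studied this transition in reduced-rank regression. Feldman (2021) treats extreme aspect ratios, and Shmalo (2026) treats growing rank.

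Stability methods use no formula for the noise edge. Following Liu et al. (2010), Wen, Wang and Jiang (2022), hereafter WWJ, proposed StARS-RRR, which measures the variance of the fitted rank across subsamples. In factor models, Lee and Chen (2024) and Chandak and Yun (2026) instead compare subspaces estimated from a split sample. The two parts of a split are independent, whereas the subsamples of StARS-RRR overlap heavily.

The closest earlier result is Theorem 3.3 of WWJ. Let $n$ be the sample size, $b$ the subsample size and $r$ the rank of a subsampled design. That theorem gives consistency under four restrictions.

1. The grid starts above a quantile of the largest noise singular value. The search therefore begins where it is supposed to end.
2. The ratio $(r\wedge q)^4b/n$ tends to zero. This excludes the choice $b=0.7n$ used in their experiments.
3. The number of grid points is fixed.
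4. The subsample signal exceeds $2\sigma(\sqrt r+\sqrt q)$.

In this article we remove the first three restrictions. If $b/n\to0$, no dimension bound is needed. If $b$ is proportional to $n$, a leverage condition suffices. We lower the signal requirement to $4\sigma(rq)^{1/4}$ for every $r^*<r\wedge q$ when $r\wedge q\to\infty$, and to the BBP threshold when $r^*=o(r\wedge q)$. The threshold itself is known. Our contribution is to show that subsample stability reaches it, because the subsamples do not agree on a false rank anywhere on the way through the noise spectrum.

## 2 Methodology and Algorithm

### 2.1 Adaptive nuclear norm penalization

Let $Y=XC+E$, where $Y\in\mathbb R^{n\times q}$, the design $X\in\mathbb R^{n\times p}$ is fixed with rank $r_{\rm x}$, and $C$ has rank $r^*$. Random designs are covered by conditioning. Write $d_k(\cdot)$ for the $k$th largest singular value, with $d_0=\infty$.

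For $S\subset\{1,\dots,n\}$, let $X_S$ be $X$ with the rows outside $S$ set to zero. Let $P_S$ and $Q_S$ be the orthogonal projections onto the column spaces of $X_S$ and $X_SC$. The estimator of Chen et al. (2013), fitted on $S$ with penalty $\lambda$ and weight exponent $\gamma$, has rank
$$\hat r_t(S)=\#\{k\ge1:d_k(P_SY)>t\},\qquad t=\lambda^{1/(\gamma+1)}.$$
We use $t$ as the tuning parameter. The estimator of Bunea et al. (2011) has a rank of the same form. Put
$$r=b\wedge r_{\rm x},\qquad m=r\wedge q,\qquad \bar m=r\vee q .$$
Then $\hat r_t(S)\le m$ whenever $|S|=b$.

### 2.2 StARS-RRR

Fix $N\ge2$ and $\eta\in[0,1/4)$. Fix also a grid $\mathcal T\subset(0,\infty)$, finite or infinite, with no accumulation point in $(0,\infty)$.

**Algorithm 1.**

1. Draw independent uniform subsets $S_1,\dots,S_N$ of size $b$.
2. Let $\hat D(t)$ be the sample variance of $\hat r_t(S_1),\dots,\hat r_t(S_N)$. Call $t$ *stable* if $\hat D(t)\le\eta$. Call it *saturated* if at least half of these ranks equal $m$.
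3. Return the smallest $\hat t\in\mathcal T$ that is stable and not saturated.

If the grid has a first point and that point is not saturated, this is exactly the rule of WWJ. For a general grid the skip is unavoidable, since all full-rank subsamples return $m$ when $t$ is small. If there is no $\hat t$, we count the outcome as an error.

Since $\hat D(t)=\sum_{i\ne j}\{\hat r_t(S_i)-\hat r_t(S_j)\}^2/\{2N(N-1)\}$, at a stable point all but at most $2\eta N$ subsamples share one rank. We call it the *majority rank*.

Like WWJ, we first study the rank $\hat r^b=\hat r_{\hat t}(S_0)$ on a subsample of size $b$. Here $S_0$ is one more independent uniform subset. For i.i.d. observations, taking $S_0=\{1,\dots,b\}$ gives the same error probability.

## 3 Rank Estimation Consistency

All quantities may depend on $n$ unless they are declared fixed.

**Assumption 1.** The entries of $E$ are independent $N(0,\sigma^2)$.

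**Assumption 2.** $r^*<m$, and $b\le\kappa n$ for a fixed $\kappa<1$.

Call a subset $S$ of size $b$ *regular* if $\operatorname{rank}X_S=r$ and $d_{r^*}(X_SC)\ge\sigma\theta$.

**Assumption 3.** The fraction $\zeta$ of irregular subsets is at most $1/4$, and one of the following holds:

(i) $m\to\infty$, $r^*=o(m)$, and $\theta^2=(1+\epsilon)\sqrt{rq}$ for a fixed $\epsilon>0$;

(ii) $4(rq)^{1/4}\le\theta\le2(\sqrt r+\sqrt q)$ and $\theta^4/(r+q)\to\infty$.

The number $\theta$ is only a lower bound, so the signal may be arbitrarily strong. Case (ii) allows bounded $m$ and every $r^*<m$. When $r+q\to\infty$, the signal condition of WWJ gives (ii) with $\theta=2(\sqrt r+\sqrt q)$.

To measure leverage, let $\omega$ be a median, over subsets of size $b$, of
$$\omega_S=\max_i(Q_S)_{ii}+\frac{\max_i(P_S)_{ii}}{\sqrt{r-r^*}}.$$
It tends to zero if the leverages of the subsampled design do. It also tends to zero if the leverages of the signal $X_SC$ do and $r-r^*\to\infty$, which allows $p>n$. Let $\mathcal S$ be the class of regular subsets with $\omega_S\le\omega$. It contains at least a quarter of all subsets of size $b$.

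We proceed in three steps. First, we describe the rank fitted on a single subsample.

**Theorem 3.1.** *Under Assumptions 1–3 there is a fixed $a_0>0$ such that the following hold for large $n$ and every regular $S$.*

*(a) For each fixed $a\in(0,a_0)$ there is a fixed $c_a>0$ such that, if*
$$a\theta^2\le t^2/\sigma^2-(\sqrt r+\sqrt q)^2\le a_0\theta^2,\tag{1}$$
*then $\mathbb P\{\hat r_t(S)\ne r^*\}\le2\exp\{-c_a\theta^4/(r+q)\}$.*

*(b) For every $t>0$ and every $k$ with $r^*<k<m$, we have $\mathbb P\{\hat r_t(S)\ne k\}\ge10^{-5}$.*

The variance lower bound of WWJ applies between two quantiles of $d_{r^*+1}(P_SY)$. Part (b) applies to every gap in the noise spectrum.

Second, we pass from probabilities over the data to frequencies over subsamples of one data set. The variance bound for subsample averages is of order $b/n$, which does not suffice when $b$ is proportional to $n$. We show instead that a frequency with a positive mean is rarely close to zero. Define
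$$\Delta=\exp\Big\{-c\sqrt{\log(N\wedge\eta^{-1})}\Big\}+\min\Big\{\frac bn,\ \exp(-c\,\omega^{-1/10})\Big\}.$$

**Theorem 3.2.** *Let Assumptions 1 and 2 hold. For $S\in\mathcal S$, let $f_S\in\{0,1\}$ be a measurable function of $Y^TP_SY$, and put $f_S=0$ otherwise. If $\mathbb Ef_{S_1}\ge\delta>0$, then*
$$\mathbb P\Big(\frac1N\sum_{j=1}^Nf_{S_j}\le2\eta\Big)\le A\Delta,$$
*where $A,c>0$ depend only on $\delta$ and $\kappa$.*

Together, these theorems exclude false agreement. Only the grid points within the noise spectrum need to be counted. Put
$$I=\sigma\big[(\sqrt{\bar m}-3\sqrt m)\vee m^{-1},\ \sqrt{\bar m}+2\sqrt m\big],\qquad K_0=1+|\mathcal T\cap I|.$$

**Corollary 3.1.** *Under Assumptions 1–3, for large $n$, with probability at least $1-A(K_0\wedge m)\Delta$, no stable grid point has a majority rank strictly between $r^*$ and $m$. Here $A$ and $c$ depend only on $\kappa$.*

Third, we compare the selected point with any other point of the grid. This is our main result.

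**Theorem 3.3.** *Let Assumptions 1–3 hold. For any $t^\circ\in\mathcal T$, put $\tau=\mathbb P\{\hat r_{t^\circ}(S_0)\ne r^*\}$. Then, for large $n$,*
$$\mathbb P(\hat r^b\ne r^*)\le A(K_0\wedge m)\Delta+\min(N,2m^2/\eta)\,\tau,\tag{2}$$
*where $A$ and $c$ depend only on $\kappa$. If $t^\circ$ satisfies (1), then $\tau\le\zeta+2\exp\{-c_a\theta^4/(r+q)\}$.*

For a grid of fixed size, the first term of (2) vanishes whenever
$$N\to\infty,\qquad\eta\to0,\qquad\min(b/n,\omega)\to0,$$
at any rates. The conditions of WWJ imply these. They also give $m^2\tau/\eta\to0$ when the grid meets the interval of their Theorem 3.1(a), as their proof requires. Thus (2) covers their asymptotic regime without their lower bound on the first grid point.

The next corollary gives a tuning that uses only the dimensions, and a signal condition on the full data.

**Corollary 3.2.** *Let Assumption 1 hold, with $m\to\infty$, $r^*=o(m)$ and $b=\lfloor\kappa n\rfloor$ for a fixed $\kappa\in(0,1)$. Suppose that every $b$ rows of $X$ have rank $r$. Suppose also that the largest diagonal entry $h$ of the projection onto the column space of $XC$ satisfies $h\log m\to0$. Take*
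$$N=m,\qquad\eta=0,\qquad\mathcal T=\big\{\exp\big(j\sqrt{m/\bar m}\,/\log m\big):j\in\mathbb Z\big\}.$$
*If*
$$\liminf\frac{\kappa\,d_{r^*}(XC)^2}{\sigma^2\sqrt{rq}}>1,\tag{3}$$
*then $\mathbb P(\hat r^b=r^*)\to1$.*

Condition (3) is optimal up to the factor $\kappa$, which may be arbitrarily close to one. Indeed, suppose that $r=r_{\rm x}$ and that $m/\bar m$ has a limit in $(0,1)$. Consider a rank-one signal that is below $\sigma(rq)^{1/4}$ by a fixed factor. Johnstone and Onatski (2020) show that the resulting law of the singular values and the null law are mutually contiguous. By invariance, no estimator is then consistent uniformly over the signal directions.

In practice the model is refitted on all the data at $\hat t$. The theorem of WWJ does not cover this estimator.

**Theorem 3.4.** *In Theorem 3.3, suppose that $t^\circ$ satisfies (1) and that the right side of (2) tends to zero, as it does in Corollary 3.2. If $r_{\rm x}\le b$, $r^*$ is bounded and $q>2r^*$, then*
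$$\mathbb P\big[\hat r_{\hat t}(\{1,\dots,n\})=r^*\big]\to1.$$

## 4 Discussion

The results show that StARS-RRR finds the noise edge without being told where it is, even with heavily overlapping subsamples. They have three limitations. First, the constants are not meant for numerical use, and the first term of (2) decays more slowly than the exponential bounds that Bing and Wegkamp (2019) obtain under stronger signals. Second, the proofs use rotation invariance of the Gaussian errors. Third, the full-data refit is covered only for bounded rank and $r_{\rm x}\le b$.

## A Technical Proofs

Throughout, $\sigma=1$ and $s=r^*$. The constants $A$ and $c$ may change from line to line.

### A.1 Lemmas

For regular $S$, the nonzero singular values of $P_SY$ are, after rotation and possibly transposition, those of an $\bar m\times m$ matrix $Z=M+G$. Here $G$ is standard Gaussian, and $M$ vanishes except for a leading $s\times s$ diagonal block $\Theta\succeq\theta I_s$.

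Let $W=Z^TZ$ have eigenvalues $\ell_j=d_j^2$, where $d_j=d_j(Z)$ and $d_{m+1}=0$. Let $V$ consist of the first $s$ columns of $I_m$, and put
$$e=\max\{u^TWu:\|u\|=1,\ V^Tu=0\}.$$
Then $\ell_{s+1}\le e\le d_1(G)^2$.

We use the following bounds (Davidson and Szarek, 2001). For a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$,
$$\mathbb P(d_1>\sqrt{n_1}+\sqrt{n_2}+u)\vee\mathbb P(d_{n_2}<\sqrt{n_1}-\sqrt{n_2}-u)\le\exp(-u^2/2).\tag{A.1}$$
For a standard Gaussian $s\times s$ matrix $G'$, we have $\min_{\|u\|=1}u^TG'u\ge-\sqrt{2s}-O_P(1)$.

**Lemma 1.** *Let $s\ge1$. Under Assumption 3 there is a fixed $a_0>0$ such that, with probability tending to one uniformly in $\Theta$,*
$$\ell_s\ge(\sqrt r+\sqrt q)^2+2a_0\theta^2,\qquad \ell_s-e>\tfrac{26}{25}(\ell_k-\ell_{k+1})\quad\text{for all }s<k<m .$$

*Proof.* It suffices to treat an arbitrary sequence of matrices $\Theta$. Let $Z_1=[\Theta+G_{11},G_{12}]$ be the first $s$ rows of $Z$, and let $G_2$ be the remaining rows.

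*Case (i).* We use the resolvent criterion familiar from Benaych-Georges and Nadakuditi (2012). Pass to a subsequence on which $m/\bar m\to y\in[0,1]$. By the Marchenko–Pastur law, or by Bai and Yin (1988) if $y=0$, the spectral distribution of $\{G_2^TG_2-(m+\bar m)I_m\}/\sqrt{m\bar m}$ converges in probability to
$$\mu_y(dx)=\frac{\sqrt{4-x^2}}{2\pi(1+y+\sqrt y\,x)}\,dx\ \text{ on }[-2,2],\qquad\text{where }\int\frac{\mu_y(dx)}{2-x}=\frac1{1+\sqrt y}.$$
By (A.1), all the eigenvalues lie within $o_P(1)$ of $[-2,2]$. For $k>s$, $\ell_k$ lies between the $k$th and $(k-s)$th eigenvalues of $G_2^TG_2$. Since $s=o(m)$ and $\mu_y$ has full support,
$$\max_{s<k<m}(\ell_k-\ell_{k+1})=o_P(\sqrt{m\bar m}).$$

By monotone convergence and compactness, there is $a>0$ such that
$$(1+\epsilon+\sqrt y)\int\frac{\mu_y(dx)}{2+a-x}>1\quad\text{for all }y\in[0,1].$$
Put $\xi=(\sqrt r+\sqrt q)^2+a\sqrt{m\bar m}$ and $\Omega=(\xi I_m-G_2^TG_2)^{-1}$. With probability tending to one, $\Omega\succ0$ and $\|\Omega\|=O(1/\sqrt{m\bar m})$.

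Write $Z_1=(Z_1Z_1^T)^{1/2}U^T$ with $U^TU=I_s$. Applying (A.1) to $G_{11}$ and $G_{12}$ gives
$$Z_1Z_1^T\succeq\{1-o_P(1)\}(\theta^2+m)I_s.$$
The matrix $\Omega$ is orthogonally invariant and independent of $U$. So, to find the law of $U^T\Omega U$, we may take $U=\Gamma(\Gamma^T\Gamma)^{-1/2}$ with $\Gamma$ an independent standard Gaussian $m\times s$ matrix. Bernstein's inequality and a $1/4$-net of size $9^s$ give
$$\|\Gamma^T\Omega\Gamma-(\operatorname{tr}\Omega)I_s\|=O_P(\|\Omega\|\sqrt{ms}),$$
and likewise with $I_m$ in place of $\Omega$. Hence $U^T\Omega U=(\operatorname{tr}\Omega/m)I_s+o_P(\|\Omega\|)$.

By the choice of $a$, we get $Z_1\Omega Z_1^T\succ I_s$ with probability tending to one. Then $W-\xi I_m=Z_1^TZ_1-\Omega^{-1}$ has $s$ positive eigenvalues, so $\ell_s>\xi$. Since $e\le(\sqrt r+\sqrt q)^2+o_P(\sqrt{m\bar m})$, both claims follow.

*Case (ii).* Put $\alpha=s/m$ and $\beta=\theta^2/16\ge\sqrt{m\bar m}\ge m$. Note that $\theta+\sqrt{\bar m}=o(\beta)$.

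For $j\in\{s,m\}$, the Gram matrix of the first $j$ columns of $G_2$ has smallest eigenvalue at least $\bar m-2\sqrt{\bar mj}-O_P(\sqrt{\bar m})$. This is trivial if $\bar m\le4j$, and follows from (A.1) otherwise. Also, $d_s(\Theta+G_{11})\ge\theta-\sqrt{2s}-O_P(1)$. Bound $\ell_s$ below by the smallest eigenvalue of $V^TWV$. Up to errors $o_P(\beta)$, we obtain
$$\ell_s\ge\bar m+\beta\{(4-\sqrt{2\alpha})^2-2\sqrt\alpha\},\qquad e\le\bar m+\beta(2\sqrt{1-\alpha}+1-\alpha),\qquad\ell_m\ge\bar m-2\beta .$$
The first bound exceeds $\bar m+4.6\beta$, while $(\sqrt r+\sqrt q)^2\le\bar m+3\beta$. This proves the first claim. Up to the same errors, $e-\ell_m\le5\beta$ and
$$\frac{(\ell_s-e)-(e-\ell_m)}\beta\ge12-8\sqrt{2\alpha}+4\alpha-2\sqrt\alpha-4\sqrt{1-\alpha}\ge16-8\sqrt2-\sqrt{20}>0.21 .$$
The second claim follows because $\ell_k-\ell_{k+1}\le e-\ell_m$. ∎

**Lemma 2.** *Let $s<k<m$ and $t>0$. Let $\mathcal G$ be the event $\ell_s-e>\frac{26}{25}(\ell_k-\ell_{k+1})$, or the sure event if $s=0$. Then*
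$$\mathbb P(d_k\le t\ \text{ or }\ d_{k+1}>t)\ge\frac{\mathbb P(\mathcal G)}{82\cdot26^{3/2}}.$$

*Proof.* Write $x=d_k$ and $y=d_{k+1}$. We condition on enough variables to remove the signal from the law of $(x,y)$, and then move both points to one side of $t$. Steps 1–3 concern $s\ge1$.

*Step 1: removing the signal.* Let $\mathbb P_0$ be the law with $M=0$. The likelihood ratio of $Z$ depends only on $ZV$. Under $\mathbb P_0$, the law of $ZV$ given $W$ is left orthogonally invariant with Gram matrix $V^TWV$. So the likelihood ratio of $W$ is a function of $V^TWV$.

Let $o_j$ be the eigenvectors of $W$, and let $\mathcal J=\{1,\dots,s,k,k+1\}$. Choose an orthonormal basis $F$ of the span of $(o_j)_{j\in\mathcal J}$ whose last two columns are orthogonal to $V$. Choose it as a measurable function of $(o_j)_{j\notin\mathcal J}$. Put $H=F^TWF$, and let $H_{11}$ be its leading $s\times s$ block. Then $V^TWV$ is determined by $H_{11}$ and $(\ell_j,o_j)_{j\notin\mathcal J}$.

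Under $\mathbb P_0$, given all the eigenvalues and $(o_j)_{j\notin\mathcal J}$, the matrix $H$ has Haar eigenvectors and eigenvalues $\ell_1,\dots,\ell_s,x^2,y^2$.

*Step 2: the conditional density.* We use the Dixon–Anderson formula (Forrester, 2010, Chapter 4). Suppose that a real symmetric matrix of order $j+1$ has simple eigenvalues $\alpha_i$ and Haar eigenvectors. Then the eigenvalues $\beta_i$ of its leading block of order $j$ have density
$$c_j\prod_{i<i'}(\beta_i-\beta_{i'})\prod_{i,i'}|\beta_i-\alpha_{i'}|^{-1/2}$$
on the interlacing set, where $c_j$ depends only on $j$. By invariance, the eigenvectors of the block are Haar and independent of its eigenvalues.

Let $\mu_1>\dots>\mu_s>z$ be the eigenvalues of the leading block of $H$ of order $s+1$. Let $\nu_1>\dots>\nu_s$ be those of $H_{11}$. Write $z=y^2+v(x^2-y^2)$, so that
$$\frac{dz}{\sqrt{(x^2-z)(z-y^2)}}=\frac{dv}{\sqrt{v(1-v)}}.$$
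Condition on $v$, $\mu_1,\dots,\mu_s$, $H_{11}$ and $(\ell_j,o_j)_{j\notin\mathcal J}$. These determine the likelihood ratio, so the conditional law of $(x,y)$ is the same under $\mathbb P$ and $\mathbb P_0$.

Multiply the null singular value density by the two Dixon–Anderson densities. The conditional density of $(x,y)$ is then proportional to
$$(x^2-y^2)\,w(x)\,w(y)\,\chi(x,y)\tag{A.2}$$
on $\{d_{k+2}<y<x<d_{k-1},\ x^2<\mu_s,\ z<\nu_s\}$, where
$$w(x)=x^{\bar m-m}\exp(-x^2/2)\prod_{j\ne k,k+1}|\ell_j-x^2|\prod_{i<s}(\mu_i-x^2)^{-1/2},$$
$$\chi(x,y)=\frac{\psi(z)}{\sqrt{(\mu_s-x^2)(\mu_s-y^2)}},\qquad\psi(z)=\prod_{i\le s}\frac{\mu_i-z}{\sqrt{(\nu_i-z)(\ell_i-z)}}.$$
The function $w$ is log-concave on the relevant interval. Indeed, each $|\ell_j-x^2|$ is log-concave there. So is each ratio $(\ell_{i+1}-x^2)/(\mu_i-x^2)$, as one sees by factoring and using $\mu_i\ge\ell_{i+1}$.

Let $\mathcal M$ be the event $\nu_s-x^2\ge(x^2-y^2)/25$. By interlacing, the sums
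$$\sum_{i\le s}\Big(\frac1{\nu_i-z}-\frac1{\mu_i-z}\Big)\quad\text{and}\quad\sum_{i\le s}\Big(\frac1{\mu_i-z}-\frac1{\ell_i-z}\Big)$$
both lie in $[0,1/(\nu_s-z)]$. Hence $|(\log\psi)'(z)|\le1/\{2(\nu_s-z)\}$. On $\mathcal M$ we have $(\nu_s-y^2)/(\nu_s-x^2)\le26$, and the same holds with $\mu_s$ in place of $\nu_s$. Therefore, on $\mathcal M$,
$$\chi(x',y')\ge26^{-3/2}\chi(x,y)\quad\text{whenever }y\le y'<x'\le x,\tag{A.3}$$
and every such $(x',y')$ lies in the support of (A.2).

*Step 3: $\mathcal G\subset\mathcal M$.* Put $\xi=x^2+(x^2-y^2)/25$. On $\mathcal G$ we have $0\le e-y^2<\ell_s-\xi$. So $H-\xi I_{s+2}$ has $s$ positive and two negative eigenvalues.

Let $u$ be a unit vector supported on the last two coordinates. Let $\alpha$ be its squared projection on the top $s$ eigenvectors of $H$. Since $V^TFu=0$,
$$\alpha\ell_s+(1-\alpha)y^2\le u^THu\le e.$$
Thus $\alpha(\ell_s-y^2)<\ell_s-\xi$, which gives
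$$u^T(H-\xi I_{s+2})^{-1}u\le\frac\alpha{\ell_s-\xi}-\frac{1-\alpha}{\xi-y^2}<0.$$
The last $2\times2$ block of $(H-\xi I_{s+2})^{-1}$ is therefore negative definite. By additivity of inertia, its Schur complement $(H_{11}-\xi I_s)^{-1}$ is positive definite. Hence $\nu_s>\xi$.

*Step 4: moving the pair.* If $s=0$, condition only on the other singular values. Then (A.2) and (A.3) hold with $\chi=1$ and with $\mathcal M$ the sure event.

Consider the three linear maps that send $(x,y)$ to the endpoints $(x',y')$ of the lower, middle or upper third of $[y,x]$. Each has Jacobian $1/3$ and satisfies $x'^2-y'^2\ge(x^2-y^2)/9$.

Suppose that $y<t<x$. If $t$ lies outside the middle third, choose the middle third. Otherwise choose the outer third containing the endpoint at which $w$ is larger. In both cases $w(x')w(y')\ge w(x)w(y)$ by log-concavity. Apart from null sets, $x'$ and $y'$ lie on the same side of $t$.

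Let $\mathcal A=\{x\le t\text{ or }y>t\}$. Changing variables for each of the three maps and using (A.3) gives
$$\mathbb P(\mathcal M\setminus\mathcal A)\le3\cdot27\cdot26^{3/2}\,\mathbb P(\mathcal A).$$
Adding $\mathbb P(\mathcal A)$ to both sides proves the lemma. ∎

For a function $g$ of a standard Gaussian vector, let $g^{=d}$ and $g^{\ge d}$ denote the parts of its Hermite expansion of degree $d$ and of degree at least $d$. The next proof combines the Gaussian rotation of Maurey and Pisier (Pisier, 1986) with the classical Cartan estimate for analytic functions. See Kane (2011) and Nazarov et al. (2003) for related uses of these two tools.

**Lemma 3.** *Suppose that $0\le g\le1$, $\mathbb Eg\ge\delta$ and $\|g^{\ge5j}\|_2^2\le2\kappa^j$ for $j=1,\dots,J$. Then*
$$\mathbb P(g\le\kappa^{J/4})\le A\exp(-c\sqrt J),$$
*where $A,c>0$ depend only on $\delta$ and $\kappa$.*

*Proof.* We may assume that $J$ is large. Put $L=\sqrt J$, $\varepsilon=2\kappa^{J/4}$ and $\tilde g=g-g^{\ge5J}$. For independent standard Gaussian vectors $\Gamma$ and $\Gamma'$, the process
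$$u(\phi)=\tilde g(\Gamma\cos\phi+\Gamma'\sin\phi)$$
is stationary, and $u(0)$ and $u(\pi/2)$ are independent.

The contribution of $g^{=d}$ to $u$ is a trigonometric polynomial of degree at most $d$. On the strip $|\operatorname{Im}\phi|\le\rho$, it is bounded by $\sqrt{2d+1}\exp(\rho d)$ times its root mean square over a period. Take $\rho=\log(1/\kappa)/20$. Since $\|g^{=d}\|_2\le A\kappa^{d/10}$ for $d<5J$, the supremum of $|u|$ on this strip has expectation at most $A$.

Let $\mathcal B$ be the shift-invariant event that $|u|\le\exp(L)$ on the strip and $|u(\phi_0)|\ge\delta/2$ for some real $\phi_0$. We claim that on $\mathcal B$,
$$\operatorname{Leb}\{\phi\in[0,2\pi]:|u(\phi)|\le\varepsilon\}\le A\varepsilon^{c/L}.\tag{A.4}$$
To see this, consider
$$F(z)=\exp(-L)\,u\{\phi_0+(4\rho/\pi)\operatorname{artanh}z\}.$$
It is analytic and bounded by one in the unit disc, and $|F(0)|\ge\exp(-AL)$. One period of $u$ corresponds to $[0,\varrho]$ under a bi-Lipschitz map, where $\varrho=\tanh\{\pi^2/(2\rho)\}$.

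Choose a zero-free circle with radius between $(1+2\varrho)/3$ and $(2+\varrho)/3$. By Jensen's formula, $F$ has at most $AL$ zeros $z_i$ inside it. Divide $F$ by their Blaschke product for this disc, and apply Harnack's inequality to minus the logarithm of the modulus of the quotient. This gives
$$|F(z)|\ge\exp(-AL)\prod_i|z-z_i|\quad\text{on }[0,\varrho].$$
By adding factors $|z|$, we may assume that there are exactly $k=\lceil AL\rceil$ factors. By Pólya's inequality, a monic polynomial of degree $k$ has modulus at most $\alpha$ on a real set of measure at most $4\alpha^{1/k}$. This proves (A.4).

Since $\mathbb E\tilde g\ge\delta$ and $\mathbb E\tilde g^2\le1$, we have $\mathbb P(\tilde g\ge\delta/2)\ge\delta^2/4$. Independence, Markov's inequality, stationarity and (A.4) now give
$$\frac{\delta^2}4\,\mathbb P(|\tilde g|\le\varepsilon)\le\mathbb P(|u(0)|\le\varepsilon,\ \mathcal B)+A\exp(-L)\le A\varepsilon^{c/L}+A\exp(-L).$$
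The right side is at most $A\exp(-c\sqrt J)$. Finally, $\mathbb P(|g-\tilde g|>\kappa^{J/4})\le2\kappa^{J/2}$. ∎

### A.2 Proof of Theorem 3.1

For (a), note that $\theta^2=O(r+q)$. So (1) places $t$ at least $c\theta^2/\sqrt{r+q}$ above $\sqrt r+\sqrt q$. We bound $\mathbb P(d_{s+1}>t)$ by (A.1), since $d_{s+1}\le d_1(G)$.

If $s\ge1$, Lemma 1 places $t$ at least $c\theta^2/\sqrt{r+q}$ below the median of $d_s$. We bound $\mathbb P(d_s\le t)$ by Gaussian concentration, since $d_s$ is a 1-Lipschitz function of $G$.

Part (b) follows from Lemmas 1 and 2, because $82\cdot26^{3/2}<11000$. ∎

### A.3 Proof of Theorem 3.2

Let $g=\mathbb E(f_{S_1}\mid E)$. Expand functions of $E$ in products of Hermite polynomials of its entries. Let $\Pi_j$ project onto the products that involve at most $j$ rows of $E$.

*Step 1: terms involving many rows.* The coefficient of a product in $f_S$ vanishes unless all its rows lie in $S$. For $l$ given rows this has probability at most $(b/n)^l$. Applying Cauchy–Schwarz to each coefficient gives the following form of the bound of Hoeffding (1948):
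$$\|g-\Pi_jg\|_2^2\le(b/n)^{j+1}.\tag{A.5}$$

*Step 2: high-degree terms involving few rows.* Fix $S\in\mathcal S$, $j\ge1$ and $d\ge5j$. Identify $f_S^{=d}$ isometrically with a symmetric tensor $\Psi\in(\mathbb R^n\otimes\mathbb R^q)^{\otimes d}$. Then $\Pi_j$ keeps the entries that have at most $j$ distinct row indices. The operators below act on row indices only.

Let $O$ be a Haar orthogonal transformation of the range of $P_S-Q_S$, extended by zero. This range has dimension $r-s$. Put $R=Q_S+O$. We have
$$Y^TP_SY=Y^TQ_SY+E^T(P_S-Q_S)E.$$
So $f_S$ depends only on $P_SE$ and is invariant under $R$. Hence $\Psi=\bar R\Psi$, where $\bar R=\mathbb ER^{\otimes d}$ is an orthogonal projection.

Suppose that a row tuple has at most $j$ distinct values. Then its first $5j$ positions contain $j$ disjoint triples, each with three equal entries. There are at most $(5j)^{3j}$ choices of such triples.

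Let $T$ be the isometry that sends each standard basis vector of $\mathbb R^n$ to its third tensor power. Let $B$ act as $(T^T)^{\otimes j}$ on the first $3j$ indices and as the identity on the rest. By symmetry of $\Psi$,
$$\|\Pi_j\Psi\|^2\le(5j)^{3j}\|B\bar R\Psi\|^2\le(5j)^{3j}\|B\bar RB^T\|\,\|\Psi\|^2.$$
Now $T^TR^{\otimes3}T$ is the entrywise cube $R^{\circ3}$, and $\|R\|\le1$. Thus $\|B\bar RB^T\|\le\mathbb E\|R^{\circ3}\|^j$.

We have $|R_{il}|^3\le4|(Q_S)_{il}|^3+4|O_{il}|^3$ and $\sum_l|(Q_S)_{il}|^3\le(Q_S)_{ii}$. It follows that
$$\|R^{\circ3}\|\le4\max_i(Q_S)_{ii}+4\Big(\sum_{i,l}O_{il}^6\Big)^{1/2}.$$
Put $h_i=(P_S-Q_S)_{ii}$. Then $O_{il}$ is distributed as $\sqrt{h_ih_l}$ times a coordinate of a uniform unit vector in $\mathbb R^{r-s}$. The $2k$th moment of that coordinate is at most $\{2k/(r-s)\}^k$. Since $\sum_ih_i=r-s$, Minkowski's inequality gives
$$\Big\|\sum_{i,l}O_{il}^6\Big\|_{L^j}\le\Big(\sum_ih_i^3\Big)^2\Big(\frac{6j}{r-s}\Big)^3\le(6j)^3\,\frac{\max_i(P_S)_{ii}^2}{r-s}.$$
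Therefore $\mathbb E\|R^{\circ3}\|^j\le\{4(6j)^{3/2}\omega\}^j$, and
$$\|\Pi_j\Psi\|^2\le(10^4j^5\omega)^j\|\Psi\|^2.$$
Sum over $d\ge5j$, average over $S$ using Jensen's inequality, and add (A.5). We obtain
$$\|g^{\ge5j}\|_2^2\le2\kappa^j\quad\text{for }1\le j\le J_0:=\{\kappa/(10^4\omega)\}^{1/5}.$$

*Step 3: conclusion.* Put $\varepsilon=2\eta\vee N^{-1/2}$. We may assume that $2\varepsilon\le\delta/2$, since otherwise the theorem holds by enlarging $A$. Given $E$, the $f_{S_j}$ are independent Bernoulli variables with mean $g$. By Chernoff's inequality, the probability in the theorem is at most
$$\mathbb P(g\le2\varepsilon)+\exp(-\sqrt N/4).$$
Inequality (A.5) with $j=0$ gives $\mathbb P(g\le2\varepsilon)\le4b/(n\delta^2)$. Lemma 3 gives $\mathbb P(g\le2\varepsilon)\le A\exp(-c\sqrt J)$ with
$$J=\Big\lfloor J_0\wedge\frac{4\log\{1/(2\varepsilon)\}}{\log(1/\kappa)}\Big\rfloor.$$
The smaller of these two bounds is at most $A\Delta$, and so is $\exp(-\sqrt N/4)$. ∎

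### A.4 Proof of Corollary 3.1

For $s<k<m$, consider
$$\mathbb P\{S_1\in\mathcal S,\ \hat r_t(S_1)>k\}\quad\text{and}\quad\mathbb P\{S_1\in\mathcal S,\ \hat r_t(S_1)<k\}.$$
Both are continuous in $t$. The first vanishes as $t\to\infty$ and the second as $t\to0$. By Theorem 3.1(b), their sum is at least $10^{-5}/4$. So there is a deterministic $t_k$ at which both are at least $10^{-5}/8$.

Let $\mathcal E_k^+$ be the event that more than $2\eta N$ subsamples have $\hat r_{t_k}>k$. Define $\mathcal E_k^-$ in the same way with $\hat r_{t_k}<k$. By Theorem 3.2, each event fails with probability at most $A\Delta$.

The fitted rank is nonincreasing in $t$. Hence $\mathcal E_k^+$ excludes every majority rank at most $k$ at stable points $t\le t_k$. Likewise, $\mathcal E_k^-$ excludes every majority rank at least $k$ at stable points $t\ge t_k$. So at most $2m$ events suffice for all $t$ at once.

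For a single $t$, two events suffice: $\mathcal E_k^+$ for the largest $k$ with $t\le t_k$, and $\mathcal E_k^-$ for the smallest $k$ with $t>t_k$.

It remains to locate the $t_k$. By (A.1) and $d_m\ge d_m(G_2)$, each of the events $d_{s+1}>\sqrt{\bar m}+2\sqrt m$ and $d_m<\sqrt{\bar m}-3\sqrt m$ has probability at most $\exp(-m/2)$. An $m\times m$ Gaussian matrix with independent entries of unit variance and arbitrary mean satisfies $\mathbb P(d_m\le u)\le2.35\,u\sqrt m$ (Sankar et al., 2006). Applied to a square submatrix of $Z$, this gives $\mathbb P(d_m\le1/m)\le2.35/\sqrt m$.

Thus all $t_k$ lie in $I$ once $m$ exceeds an absolute constant. The grid points below $I$ then share one event, as do those above $I$, so $2K_0$ events suffice. For smaller $m$, the factor $2m$ is absorbed in $A$. ∎

### A.5 Proof of Theorem 3.3

Put $\hat V=N^{-1}\sum_j\{\hat r_{t^\circ}(S_j)-s\}^2$. The union bound and Markov's inequality give
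$$\mathbb P(\hat V>\eta/2)\le\min(N,2m^2/\eta)\,\tau.$$
If $\hat V\le\eta/2$, then $\hat D(t^\circ)\le2\hat V\le\eta$ and the majority rank at $t^\circ$ is $s$. In particular, $t^\circ$ is not saturated.

Except with probability $\exp(-N/8)$, at least half of the subsamples are regular, and then all sufficiently small $t$ are saturated. On these two events, $\hat t$ exists and $\hat t\le t^\circ$.

The majority rank at $\hat t$ is at least $s$ by monotonicity. It is less than $m$ because $\hat t$ is not saturated. On the event of Corollary 3.1 it therefore equals $s$. So at most $2\eta N$ of the subsamples have $\hat r_{\hat t}(S_j)\ne s$.

Finally,
$$1\{\hat r_t(S)\ne s\}=1\{d_s(P_SY)\le t\}+1\{d_{s+1}(P_SY)>t\}.$$
Apply the Dvoretzky–Kiefer–Wolfowitz inequality to both terms, conditionally on the data. The largest difference over $t$ between the empirical frequency and the conditional probability has expectation at most $A/\sqrt N$. Passing to $S_0$ thus adds at most $2\eta+A/\sqrt N\le A\Delta$ to the error probability. This proves (2). The bound on $\tau$ follows from Theorem 3.1(a). ∎

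### A.6 Proof of Corollary 3.2

Let $U$ be an orthonormal basis of the column space of $XC$. The matrix Chernoff bound for sampling without replacement (Tropp, 2011, Theorem 2.2) gives, for fixed $\alpha\in(0,1)$,
$$U_S^TU_S\succeq(1-\alpha)(b/n)I_s$$
for all but a fraction $s\exp\{-\alpha^2b/(2nh)\}=o(1/m)$ of the subsets. If $s=0$, there is nothing to check.

For such $S$, we have $d_s(X_SC)^2\ge(1-\alpha)(b/n)\,d_s(XC)^2$ and $\max_i(Q_S)_{ii}=O(h)$. Take $\alpha$ small. By (3), Assumption 3(i) holds with $N\zeta\to0$, and $\omega=o(1/\log m)$.

On the logarithmic scale, the interval (1) has length of order $\sqrt{m/\bar m}$. It therefore contains a grid point $t^\circ$, and
$$N\tau\le N\zeta+2m\exp(-cm)\to0.$$
The logarithmic length of $I$ is $O(\sqrt{m/\bar m})$ if $\bar m\ge36m$, and $O(\log m)$ otherwise. In both cases $K_0=O(\log^2m)$. Since $\Delta\le A\exp\{-c(\log m)^{1/10}\}$, the right side of (2) tends to zero. ∎

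### A.7 Proof of Theorem 3.4

Let $P$ project onto the column space of $X$. We have $r=r_{\rm x}$ and $d_s(XC)\ge\theta$, so the proof of Theorem 3.1(a) applies to $PY$. Hence $\hat t\le t^\circ<d_s(PY)$ with probability tending to one. It remains to exclude overestimation.

Let $V_0$ be an orthonormal basis of the kernel of $C$. Then
$$d_{s+1}(PY)\le d_1(PEV_0),\qquad d_{s+1}(P_SY)\ge d_{s+1}(P_SEV_0).$$
For regular $S$, the nonzero singular values of both $PEV_0$ and $P_SEV_0$ are distributed as those of a standard Gaussian $r\times(q-s)$ matrix $G_0$. There are at least $s+1$ of them.

Fix $\delta\in(0,1)$, and define $t_\delta$ by $\mathbb P\{d_1(G_0)>t_\delta\}=\delta$. We claim that
$$\mathbb P\{d_{s+1}(G_0)>t_\delta\}\ge c(\delta,s)>0.\tag{A.6}$$
This is clear for $s=0$. For $s\ge1$, condition on the singular values below the top $s+1$. The unordered top values then have law
$$\tilde\mu=|\Pi|\,\mu/\|\Pi\|_{L^1(\mu)},\qquad\Pi=\prod_{i<j}(x_i^2-x_j^2).$$
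Here $\mu=\nu^{\otimes(s+1)}$ for a log-concave probability measure $\nu$, and $\Pi$ has degree $D=s(s+1)$.

For log-concave $\mu$, Carbery and Wright (2001) give
$$\|\Pi\|_2\le A\|\Pi\|_1,\qquad\mu(|\Pi|\le\alpha\|\Pi\|_1)\le A\alpha^{1/D},$$
with $A$ depending only on $D$. Consequently, $c\mu(B)^{D+1}\le\tilde\mu(B)\le A\mu(B)^{1/2}$ for every Borel set $B$. With $u=\nu(t_\delta,\infty)$, it follows that
$$\delta\le A\,\mathbb E\sqrt{(s+1)u},\qquad\mathbb P\{d_{s+1}(G_0)>t_\delta\}\ge c\,\mathbb Eu^{(s+1)(D+1)}.$$
Jensen's inequality now proves (A.6).

Since the right side of (2) tends to zero, $\Delta\to0$ for every value of $c$. By (A.6) and Theorem 3.2, more than $2\eta N$ subsamples have $\hat r_{t_\delta}>s$ with probability tending to one. By Section A.5, at most $2\eta N$ have $\hat r_{\hat t}>s$ with probability tending to one. On both events, $\hat t>t_\delta$. Therefore
$$\limsup\mathbb P\{d_{s+1}(PY)>\hat t\}\le\delta,$$
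and $\delta$ is arbitrary. ∎
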